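# Rainbow Differential Privacy with Arbitrary Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In rainbow differential privacy (DP), every dataset ranks the possible outputs, a mechanism is prescribed where the ranking changes, and one seeks its best extension to all datasets. A best extension is known to exist when the prescription is homogeneous, and it can fail to exist otherwise. We remove the homogeneity assumption and quantify what this costs. For any number of outputs, every prescription that has an $\varepsilon$-DP extension has one explicit extension that stochastically dominates all $\varepsilon$-DP extensions at every dataset, with privacy parameter $\min\{4\varepsilon,\frac52\varepsilon+8\}$. This is optimal up to an additive constant, since some rainbow graphs require $\frac52\varepsilon-2$. Moreover, no factor below $1+\sqrt2$ suffices for any $\varepsilon>0$. If the prescription varies at rate $\eta$, the worst-case parameter is $\varepsilon+\Theta(\eta)$ for fixed $\varepsilon$. The case $\eta=0$ recovers the known theorem for pure DP.

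## I. Introduction

Differential privacy (DP) [1] bounds the influence that one individual can have on the distribution of a released answer; see [2] for background. Calibrating noise to the worst pair of neighboring datasets is often wasteful, which has motivated mechanisms that adapt to the dataset, such as those of [3]. The approach of [4] views datasets as vertices of a graph and outputs as colors. The mechanism is prescribed on the boundary, where the correct answer changes, and is then extended inward as accurately as privacy permits. For two colors, every prescription that has a private extension has a best one [4], [5].

Zhou et al. [6] allowed more colors by giving each dataset a ranking of them, called a rainbow. They assumed a homogeneous boundary, meaning that boundary datasets with the same rainbow have the same output distribution. Under this assumption they showed that a lexicographically optimal $\varepsilon$-DP extension is unique, and they computed it for three colors. The strongest subsequent result we know of is due to Gu et al. [7]. It covers any number of colors, approximate DP, and the stronger order of stochastic dominance, but it still assumes homogeneity. An example in [7] shows that without this assumption there may be no $\varepsilon$-DP extension that dominates all others. Homogeneity is restrictive: it permits only one distribution on the boundary of a region, however large that boundary is.

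In this paper, we allow arbitrary boundary distributions. We keep the boundary values and the dominance requirement exact, so by the example in [7] the privacy parameter must grow. We ask how large it must be for a single extension to dominate every $\varepsilon$-DP extension. Comparisons with competitors that have a smaller privacy parameter are also used in work on instance optimality [8].

We show that the answer is bounded independently of the graph and of the number of colors. In the worst case it lies between $\frac52\varepsilon-2$ and $\frac52\varepsilon+8$, and also between $(1+\sqrt2)\varepsilon$ and $4\varepsilon$. For fixed $\varepsilon$, the excess over $\varepsilon$ is of the order of the rate at which the boundary distributions vary. It vanishes for homogeneous boundaries, where we recover the pure DP mechanisms of [6], [7]. We do not determine the exact factor for small $\varepsilon$, and we do not treat approximate DP. Our upper bounds also hold for the lexicographic order of [6], whereas our lower bounds concern the order of [7].

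Several of our tools are known. The envelopes in Section III are McShane extensions [9] on a logarithmic scale. Borgs et al. [10] normalized the upper envelope to extend private mechanisms at cost $2\varepsilon$, without a dominance guarantee. The odds shift $S_t$ below describes, for $t\geq0$, the random stopping rule of Liu and Talwar [11]. The action of $T_a$ on prefix sums in Section IV is from [7], and our lower bound ends with a packing argument in the manner of [12].

## II. Setting

Let $(\mathcal D,\sim)$ be a finite simple graph of datasets and $\mathcal V$ a set of $q<\infty$ colors. Throughout, $\varepsilon>0$.

**Definition 1** ([6]). A *rainbow graph* $(\mathcal D,\sim,f)$ assigns to each dataset $d$ a total order $f(d)$ of $\mathcal V$, its *rainbow*. A dataset is on the *boundary* if it has a neighbor with a different rainbow, and is *interior* otherwise.

A mechanism $\mathcal M$ assigns a distribution $\mathcal M(d)$ on $\mathcal V$ to each dataset. We write $\mathcal M_k(d)$ for the probability of the $k$-th most preferred color of $d$. For any vector $p$, let $p_{\le k}=\sum_{j\le k}p_j$, and define $p_{<k}$, $p_{\ge k}$, $p_{>k}$ likewise.

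**Definition 2.** A nonnegative function $g$ on a graph is *$a$-stable* if $g(d)\le e^a g(d')$ whenever $d\sim d'$. A mechanism is *$a$-DP* if the probability of each fixed color is $a$-stable.

Sums, integrals, suprema and infima of $a$-stable functions are $a$-stable. Stability parameters add under products, and $g^t$ is $|t|a$-stable when $g$ is $a$-stable, provided $g>0$ if $t<0$. Since $x(1-x)$ increases on $[0,\frac12]$, we also have

$$g\le\tfrac12\text{ and }g\text{ is }a\text{-stable}\quad\Longrightarrow\quad 1-g\text{ is }a\text{-stable}.\tag{1}$$

**Definition 3** ([7]). $\mathcal M$ *dominates* $\mathcal N$ if $\mathcal M_{\le k}(d)\ge\mathcal N_{\le k}(d)$ for all $k$ and $d$.

Dominance implies lexicographic dominance. Hence $\mathcal M$ is then at least as good as $\mathcal N$ for every order reasonable utility in the sense of [6].

**Definition 4.** A *boundary condition* $m$ assigns a distribution $m(b)$ to each boundary dataset $b$. An *extension* of $m$ is a mechanism that agrees with it on the boundary. We call $m$

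- *$\varepsilon$-valid* if it has an $\varepsilon$-DP extension;
- *homogeneous* if $m(b)$ depends only on $f(b)$;
- *$\eta$-smooth* if it has an extension that satisfies the $\eta$-DP inequalities on all edges with an interior endpoint.

Homogeneous conditions are $0$-smooth, and all $\varepsilon$-valid conditions are $\varepsilon$-smooth. Thus $\eta\in[0,\varepsilon]$ interpolates between the assumption of [6], [7] and no assumption beyond validity.

**Definition 5.** An extension of $m$ is *$\varepsilon$-dominant* if it dominates every $\varepsilon$-DP extension of $m$. A number $K\ge\varepsilon$ is *sufficient* for $(\varepsilon,\eta)$ if every $\varepsilon$-valid, $\eta$-smooth boundary condition, on every rainbow graph and for every $q$, has an $\varepsilon$-dominant $K$-DP extension. We denote the infimum of the sufficient numbers by $\Lambda(\varepsilon,\eta)$, and put $\Lambda(\varepsilon)=\Lambda(\varepsilon,\varepsilon)$.

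For pure DP, the known result reads as follows.

**Theorem 1** ([6], [7]). *Every $\varepsilon$-valid homogeneous boundary condition has an $\varepsilon$-dominant $\varepsilon$-DP extension.*

## III. Dominant Rainbow Differential Privacy

Our main result is the following.

**Theorem 2.** *For every $\varepsilon>0$,*

$$\max\Big\{(1+\sqrt2)\varepsilon,\ \tfrac52\varepsilon-2\Big\}\le\Lambda(\varepsilon)\le\min\Big\{4\varepsilon,\ \tfrac52\varepsilon+8\Big\}.$$

*Moreover, for $0\le\eta\le\varepsilon$,*

$$\varepsilon+\sqrt2\,\eta\le\Lambda(\varepsilon,\eta)\le\varepsilon+c_\varepsilon\eta,\qquad c_\varepsilon=\max\{5+8e^\varepsilon,\ 24\varepsilon e^\varepsilon\}.$$

The upper bounds are Theorems 3 and 4 and Corollary 2. The lower bounds are Theorem 6.

Until the end of Section IV, fix an $\varepsilon$-valid $m$, and let $\mathcal N$ denote an arbitrary $\varepsilon$-DP extension. A *cell* is a connected component of the subgraph induced by the datasets with a given rainbow. Edges between two boundary datasets satisfy the $\varepsilon$-DP inequalities by validity, and every other edge lies in a cell. We may therefore work in one cell at a time.

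A cell without boundary datasets is a component of the whole graph, and there we always output its favorite color. In any other cell, we measure distances within the cell and let $n=n(d)$ be the distance from $d$ to its boundary. With $b$ ranging over that boundary, define the envelopes

$$u_k(d)=\min\Big\{1,\ \min_b m_k(b)e^{\varepsilon\operatorname{dist}(d,b)}\Big\},\qquad l_k(d)=\max_b m_k(b)e^{-\varepsilon\operatorname{dist}(d,b)}.$$

The functions $u_k$, $l_k$ and $e^{\varepsilon n}$ are $\varepsilon$-stable, and

$$l_k\le\mathcal N_k\le u_k\le e^{2\varepsilon n}l_k.\tag{2}$$

The first two inequalities follow by applying DP along paths, and the third by considering a nearest boundary dataset. In particular, $u=l=m$ on the boundary.

**Theorem 3.** *The formula*

$$\mathcal M_{\le k}=\frac{u_{\le k}}{u_{\le k}+l_{>k}},\qquad 0\le k\le q,\tag{3}$$

*defines an $\varepsilon$-dominant $4\varepsilon$-DP extension of $m$.*

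*Proof.* The denominator is at least $l_{\le q}>0$. The ratio is $0$ for $k=0$, is $1$ for $k=q$, and equals $m_{\le k}$ on the boundary. Taking differences gives

$$\mathcal M_k=\frac{u_k\,l_{\ge k}+l_k\,u_{<k}}{(u_{\le k}+l_{>k})(u_{<k}+l_{\ge k})}\ge0.$$

The numerator and denominator are both $2\varepsilon$-stable, so $\mathcal M$ is $4\varepsilon$-DP. Finally, $x/(x+y)$ is nondecreasing in $x$ and nonincreasing in $y$. By (2), $u_{\le k}\ge\mathcal N_{\le k}$ and $l_{>k}\le1-\mathcal N_{\le k}$, and hence $\mathcal M_{\le k}\ge\mathcal N_{\le k}$. ∎

To lower the factor to $\frac52$, we first show that dominance up to constants can be made exact at an additive cost. For real $t$, let

$$S_t(x)=\frac{e^tx}{1-x+e^tx},\qquad x\in[0,1].$$

This map adds $t$ to $\operatorname{logit}x=\ln\frac{x}{1-x}$. Its derivative $e^t/(1-x+e^tx)^2$ lies in $[e^{-|t|},e^{|t|}]$.

**Lemma 1.** *Let $0<\alpha\le\beta$, and let $g_1,\dots,g_q$ be $K$-stable on a cell. Suppose that $\alpha m\le g\le\beta m$ on its boundary and that, for all $k$ and $\mathcal N$,*

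$$g_{\le k}\ge\alpha\,\mathcal N_{\le k},\qquad g_{\ge k}\le\beta\,\mathcal N_{\ge k}.\tag{4}$$

*Then $m$ has an $\varepsilon$-dominant extension to the cell that is $(K+3\ln(\beta/\alpha))$-DP.*

*Proof.* Put $t=\ln(\beta/\alpha)$ and $Z=g_{\le q}$, so that $Z\in[\alpha,\beta]$ by (4). Let $\mathcal M=m$ on the boundary. In the interior let

$$\mathcal M_{\le k}=S_t(g_{\le k}/Z)=\frac{e^tg_{\le k}}{e^tg_{\le k}+g_{>k}}.$$

This is at least $\mathcal N_{\le k}$, because $e^tg_{\le k}\ge\beta\mathcal N_{\le k}$ and $g_{>k}\le\beta\mathcal N_{>k}$. The bounds on $S_t'$ give $e^{-t}g_k/\beta\le\mathcal M_k\le e^tg_k/\alpha$, and these inequalities also hold on the boundary. Thus $\mathcal M_k$ is $(K+3t)$-stable. ∎

**Theorem 4.** *Every $\varepsilon$-valid boundary condition has an $\varepsilon$-dominant $(\frac52\varepsilon+8)$-DP extension.*

*Proof.* Write $E=e^\varepsilon$ and $\psi(x)=\min\{1,(2x)^{-5/4}\}$. Then $\psi=1$ on $[0,\frac12]$ and $\int_0^\infty\psi=\frac52$. Within a cell, define

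$$A_k=\Big\{x: E^{n(x)}u_{<k}(x)\le\tfrac12\Big\},\qquad w_k(d)=\max_{x\in A_k}E^{\,n(x)-\operatorname{dist}(x,d)},$$

with $w_k=0$ if $A_k$ is empty. The set $A_1$ is the whole cell, and both $A_k$ and $w_k$ are nonincreasing in $k$. Let

$$h_k=\int_{E^nu_{<k}}^{E^nu_{\le k}}\psi(x)\,dx,\qquad g_k=l_k+\min\Big\{h_k,\ l_k^{1/4}(u_kw_k^2)^{3/4}\Big\}.$$

We verify the hypotheses of Lemma 1 with $K=\frac52\varepsilon$, $\alpha=\frac12$ and $\beta=6$. This suffices because $3\ln12<8$. Since $h_k\le E^nu_k$, we have $m\le g\le2m$ on the boundary.

*Stability.* The function $w_k$ is $\varepsilon$-stable, so $l_k^{1/4}(u_kw_k^2)^{3/4}$ is $\frac52\varepsilon$-stable. If $u_k$ vanishes somewhere, then $u_k$ and $h_k$ vanish on the whole cell. Otherwise,

$$h_k=u_k\int_0^1\min\Big\{E^n,\ E^{-n/4}(2u_{<k}+2su_k)^{-5/4}\Big\}\,ds.$$

The integrand is $\frac32\varepsilon$-stable. Hence $h_k$ and $g_k$ are $\frac52\varepsilon$-stable.

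*First inequality in (4).* If $d\in A_j$, then $w_j\ge E^n$ at $d$, and (2) gives

$$l_j^{1/4}(u_jw_j^2)^{3/4}\ge u_jE^{-n/2}E^{3n/2}\ge h_j.$$

So $g_j\ge h_j$ at $d$. Given $d$ and $k$, let $i\le k$ be the largest index with $d\in A_i$. Then

$$g_{\le k}\ge h_{\le i}\ge\min\{E^nu_{\le i},\tfrac12\}.$$

Either $i=k$, or $d\notin A_{i+1}$ and $E^nu_{\le i}>\frac12$. In both cases $g_{\le k}\ge\frac12\mathcal N_{\le k}$.

*Second inequality in (4).* We claim that

$$w_ku_{<k}\le\tfrac12,\qquad \mathcal N_{\ge k}\ge\tfrac12\min\{1,w_k\}.\tag{5}$$

Both are trivial if $A_k$ is empty. Otherwise, let $x$ attain the maximum in $w_k(d)$, and let $r=\operatorname{dist}(x,d)$. The first claim follows from $u_{<k}(d)\le E^ru_{<k}(x)\le\frac12E^{r-n(x)}$. For the second, walk $\min\{n(x),r\}$ steps along a shortest path from $x$ to $d$, reaching $x'$. There $\mathcal N_{<k}(x')\le u_{<k}(x')\le\frac12$, so $\mathcal N_{\ge k}(x')\ge\frac12$. Applying DP along the remaining $\max\{r-n(x),0\}$ steps proves (5).

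If $w_k\ge1$, then $g_{\ge k}\le l_{\ge k}+\frac52\le6\mathcal N_{\ge k}$ by (2) and (5). Suppose now that $w_k<1$. For $j\ge k$ we have $w_j\le w_k$ and $w_ju_{\le j}\le\frac12+w_ju_j\le\frac32$. Comparing the $j$-th term with the integral over $[u_{<j},u_{\le j}]$ gives

$$\sum_{j\ge k}u_jw_j^2\le\int_0^\infty\min\Big\{w_k,\frac{3}{2x}\Big\}^2dx=3w_k\le6\mathcal N_{\ge k}.$$

By Hölder's inequality and (2),

$$g_{\ge k}\le l_{\ge k}+l_{\ge k}^{1/4}(6\mathcal N_{\ge k})^{3/4}\le(1+6^{3/4})\mathcal N_{\ge k}\le6\mathcal N_{\ge k}.\qquad∎$$

Lemma 1 also shows that the cost is only additive when the number of colors is bounded.

**Corollary 1.** *With $q$ colors, every $\varepsilon$-valid boundary condition has an $\varepsilon$-dominant $(\varepsilon+3\ln q)$-DP extension.*

*Proof.* Let $g_k=\min\{u_k,\inf_{\mathcal N}\mathcal N_{\ge k}\}$. This is $\varepsilon$-stable, equals $m_k$ on the boundary, and satisfies $g_{\ge k}\le q\mathcal N_{\ge k}$. Since $\mathcal N_{\ge k}\ge\max\{0,1-u_{<k}\}$, we have $g_k\ge\min\{u_{\le k},1\}-\min\{u_{<k},1\}$. Summing gives $g_{\le k}\ge\mathcal N_{\le k}$. Apply Lemma 1 with $\alpha=1$ and $\beta=q$. ∎

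## IV. Dominant Mechanisms for Smooth Boundaries

We now give a mechanism whose privacy parameter tends to $\varepsilon$ as $\eta\to0$. For $a>0$, let

$$T_a(x)=\min\{e^ax,\ 1-e^{-a}(1-x)\}.$$

This is a concave increasing bijection of $[0,1]$ with slopes $e^{\pm a}$, and $T_a\ge S_a$. Its $n$-th iterate $T_a^n$ is concave and piecewise linear. Its kinks are at $e^{-ia}/(1+e^a)$ for $0\le i<n$, and at each the slope drops by the factor $e^{2a}$. The logits of distinct kinks differ by more than $a$.

If exactly $j$ kinks are at least $x$, then the first $j$ iterations use the first branch and the others use the second. Hence

$$1-T_a^n(x)=e^{-(n-j)a}(1-e^{ja}x),\qquad\text{and}\quad e^{ja}x\le\frac{e^a}{1+e^a}\ \text{ if }j\ge1.\tag{6}$$

**Theorem 5.** *Let $m$ be $\varepsilon$-valid and $\eta$-smooth, with $4\eta<e^{-\varepsilon}$, and let $\mathcal P$ be an extension witnessing smoothness. Put $a=-\ln(e^{-\varepsilon}-4\eta)$ and $\lambda=1/(1+e^a)$. Let $\Psi_0$ be the identity and*

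$$\Psi_n=\lambda\,T_a^n\circ S_{-2\eta n}+(1-\lambda)\,T_a^n\circ S_{-2\eta(n-1)},\qquad n\ge1.$$

*Then $\mathcal M_{\le k}(d)=\Psi_{n(d)}(\mathcal P_{\le k}(d))$ defines an $\varepsilon$-dominant $(a+5\eta)$-DP extension of $m$.*

*Proof.* Each $\Psi_n$ is an increasing bijection of $[0,1]$, so $\mathcal M$ is an extension. Note that $a\ge\varepsilon$ and $a\ge-\ln(1-4\eta)\ge4\eta$. Derivatives at kinks are taken from the right.

*Privacy.* We have

$$\mathcal M_k=\mathcal P_k\int_0^1\Psi_n'(\mathcal P_{<k}+s\mathcal P_k)\,ds.$$

Consider an edge with an interior endpoint, whose ends are at distances $n$ and $n'$ from the boundary. We may assume $\mathcal P_k>0$ at both ends, since otherwise it vanishes at both. For fixed $s\in(0,1)$, let $x,x'$ be the arguments of the two integrands. Both $x/x'$ and $(1-x)/(1-x')$ lie in $[e^{-\eta},e^\eta]$. Using the formula for $S_t'$ and $|\partial_t\ln S_t'|\le1$, we obtain

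$$|\operatorname{logit}x-\operatorname{logit}x'|\le2\eta,\qquad\Big|\ln\frac{S_t'(x)}{S_{t'}'(x')}\Big|\le2\eta+|t-t'|.\tag{7}$$

The factor $\mathcal P_k$ changes by at most $e^\eta$ along the edge. It thus suffices to show that $\Psi_n'(x)$ and $\Psi_{n'}'(x')$ agree within a factor $e^{a+4\eta}$. Up to symmetry there are three cases.

First, let $n=0$ and $n'=1$. Then $\Psi_0'=1$ and $|\ln\Psi_1'|\le a+2\eta$.

Second, let $n\ge1$ and $n'=n+1$. We compare corresponding summands, whose inner arguments are $y=S_t(x)$ and $y'=S_{t-2\eta}(x')$ for some $t$. By (7), $y'\le y\le S_{4\eta}(y')\le T_a(y')$. The chain rule and concavity give

$$(T_a^{n+1})'(y')\ge e^{-a}(T_a^n)'(y')\ge e^{-a}(T_a^n)'(y),$$

$$(T_a^{n+1})'(y')\le e^{a}(T_a^n)'(T_a(y'))\le e^{a}(T_a^n)'(y).$$

By (7), the derivatives of the shifts contribute a factor of at most $e^{4\eta}$.

Third, let $n=n'\ge1$ and $x\le x'$. By (7),

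$$S_{-2\eta n}(x)\le S_{-2\eta n}(x')\le S_{-2\eta(n-1)}(x)\le S_{-2\eta(n-1)}(x'),$$

and the logits of these four points span at most $4\eta\le a$. The slopes $\sigma_1,\dots,\sigma_4$ of $T_a^n$ at these points therefore drop at most once, by the factor $e^{2a}$. Since $\lambda e^{2a}+1-\lambda=e^a$, checking the three possible positions of the drop gives

$$\frac{\lambda\sigma_1+(1-\lambda)\sigma_3}{\lambda\sigma_2+(1-\lambda)\sigma_4}\in\{1,e^a\}.$$

The shifts again contribute at most $e^{4\eta}$.

*Dominance.* Let $b$ be a boundary dataset nearest to $d$, and put $x_0=m_{\le k}(b)$. Apply DP along a shortest path from $b$ to $d$, both to the first $k$ colors and to their complement. This gives $\mathcal N_{\le k}(d)\le T_\varepsilon^n(x_0)$ and $\mathcal P_{\le k}(d)\ge S_{-2\eta n}(x_0)$. The latter implies $\mathcal M_{\le k}(d)\ge T_a^n(S_{-4\eta n}(x_0))$. It remains to prove

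$$T_a^n(S_{-4\eta n}(x_0))\ge T_\varepsilon^n(x_0).\tag{8}$$

For $s\in[0,4\eta]$, put $a_s=-\ln(e^{-\varepsilon}-s)$, $x_s=S_{-sn}(x_0)$ and $G(s)=1-T_{a_s}^n(x_s)$. The function $G$ is continuous. Since $x_s$ and the kinks are analytic in $s$, the index $j$ in (6) is constant on each of finitely many subintervals. On such a subinterval, write $y=e^{ja_s}x_s$. From $\frac{d}{ds}a_s=e^{a_s}$ and $\frac{d}{ds}x_s=-nx_s(1-x_s)$ we get

$$G'(s)=e^{-(n-j)a_s}\Big[ny(1-x_s)-(n-j)e^{a_s}(1-y)-je^{a_s}y\Big].$$

Clearly $e^{a_s}y\ge y(1-x_s)$. Also $e^{a_s}(1-y)\ge y(1-x_s)$: this follows from $y=x_s$ if $j=0$, and from (6) if $j\ge1$. Hence $G'\le0$, so $G(4\eta)\le G(0)$, which is (8). ∎

**Corollary 2.** *We have $\Lambda(\varepsilon,\eta)\le\varepsilon+c_\varepsilon\eta$. The case $\eta=0$ contains Theorem 1.*

*Proof.* If $\eta\le e^{-\varepsilon}/8$, then $a=\varepsilon-\ln(1-4\eta e^\varepsilon)\le\varepsilon+8e^\varepsilon\eta$, and Theorem 5 applies. Otherwise $4\varepsilon\le\varepsilon+24\varepsilon e^\varepsilon\eta$, and Theorem 3 applies. For homogeneous $m$, take $\eta=0$ and $\mathcal P$ constant on cells. Then $\mathcal M_{\le k}=T_\varepsilon^n(m_{\le k})$, which is the $\varepsilon$-DP mechanism of [6], [7]. ∎

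## V. Worst-Case Rainbow Graphs

We construct graphs whose colors are grouped into bands. At datasets called centers, a dominant mechanism must give the bands constant total probability. Each band except the top one also has its own datasets, called hubs, where that band must be unlikely. A hub is close to many centers that favor different colors of the band, so meeting both requirements takes a large privacy parameter.

**Lemma 2.** *Let $0<\eta\le\varepsilon$, $\kappa=1/(1+e^\varepsilon)$ and $r_k=\lfloor k\varepsilon/\eta\rfloor$. Let $1\le\rho\le\tau$ be integers such that*

$$\sigma:=\frac{e^{-\varepsilon\rho}}{1-e^{-\varepsilon}}+e^{-\eta\rho}\le\min\Big\{\frac14,\ \frac12-\kappa\Big\}.\tag{9}$$

*If $K$ is sufficient for $(\varepsilon,\eta)$, then*

$$\frac14\le e^{K\rho-\varepsilon(\tau+1)}+3\sum_{k=\rho}^{\tau}e^{(K-\varepsilon-2\eta)r_k+\varepsilon(k-\rho)}.\tag{10}$$

*Proof.* Fix integers $s,J\ge2$, which will tend to infinity, and write $[s]=\{1,\dots,s\}$.

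*Step 1: the graph.* In decreasing order of preference, the colors consist of bands $\mathcal V_{\tau+1},\mathcal V_\tau,\dots,\mathcal V_\rho$, followed by one color `black`. The band $\mathcal V_{\tau+1}$ has a single color. Every other band is a copy of $[s]^J$, ordered arbitrarily.

A *center* is an array $x=(x_{k,i})$ with entries in $[s]$, where $\rho\le k\le\tau$ and $i\in[J]$. A *$(k,i)$-line* is a set of $s$ centers that agree outside coordinate $(k,i)$. For every such line, add a *hub*, and join it to each center of the line by a new path of length $r_k$, called a *spoke*. Attach to each center $x$ a new path of length $\rho$, called its *stalk*, ending at a vertex $b_x$.

All these vertices have the rainbow above. To make the $b_x$ the boundary of this cell, attach to each a leaf with a different rainbow. The leaf is prescribed the same distribution as $b_x$ and plays no further role.

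Let $\pi_{\tau+1}^x$ be the point mass on $\mathcal V_{\tau+1}$. For $\rho\le k\le\tau$, let $\pi_k^x$ be the product distribution on $\mathcal V_k$ with

$$\pi_k^x(z)\propto\exp\big(2\eta r_k\cdot\#\{i:z_i=x_{k,i}\}\big).$$

The normalizing constant does not depend on $x$. Changing coordinate $(k,i)$ of a center takes $2r_k$ edges, so

$$\pi_k^x\le e^{\eta\operatorname{dist}(x,x')}\pi_k^{x'}.\tag{11}$$

Put $\mu_k=(1-\kappa)e^{-\varepsilon k}=\kappa e^{-\varepsilon(k-1)}$. Let $m(b_x)$ equal $\mu_k\pi_k^x$ on each band $\mathcal V_k$, with the remaining mass on `black`.

*Step 2: validity and smoothness.* For $\theta\in\{\eta,\varepsilon\}$, define coordinatewise on the nonblack colors

$$l^\theta(d)=\max_x\,m(b_x)e^{-\theta\operatorname{dist}(d,b_x)}.$$

This is $\theta$-stable, and $l^\varepsilon\le l^\eta$. If a shortest path from $d$ to $b_{x'}$ passes through a center $x$, then by (11) the term of $x'$ is at most that of $x$. Thus only $x$ matters on the stalk of $x$, and only the centers of a line $L$ matter on the spokes of $L$. In particular, $l^\theta(b_x)$ agrees with $m(b_x)$, and the mass of $l^\eta$ on a stalk is at most $\sum_k\mu_k$.

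Now let $d$ be on the spoke from $x$ to the hub of a $(k,i)$-line $L$. For $k'\ne k$, all centers of $L$ have the same $\pi_{k'}$, so band $k'$ has mass at most $\mu_{k'}$. For $x'\in L\setminus\{x\}$ we have $\pi_k^{x'}\le e^{2\eta r_k}\pi_k^x$ and $\operatorname{dist}(d,b_{x'})\ge\rho+r_k$. Since $\eta r_k\le\varepsilon k$, band $k$ has mass at most

$$\mu_k+\mu_ke^{\eta r_k-\eta\rho}\le\mu_k+e^{-\eta\rho}.$$

Hence $l^\eta$ has total mass at most $\sigma$ everywhere. By (1), giving the remaining mass to `black` yields an $\eta$-DP extension. So $m$ is $\varepsilon$-valid and $\eta$-smooth, and it has an $\varepsilon$-dominant $K$-DP extension $\mathcal M$.

Put $R_k=\rho+r_k-k\ge1$. At the hub of a $(k,i)$-line, the same comparisons bound the total mass of $l^\varepsilon$ by

$$e^{-\varepsilon(\rho+r_k)}\big(1+\mu_ke^{2\eta r_k}\big)\le2e^{-\varepsilon R_k}.\tag{12}$$

*Step 3: a competitor for each center.* Fix $x$. Give the nonblack colors at $d$ the masses

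$$\max\Big\{l^\varepsilon(d),\ \tfrac14e^{-\varepsilon\operatorname{dist}(d,x)}\pi_\rho^x\Big\},$$

and give the rest to `black`. At $b_{x'}$ the second term is at most $\mu_\rho\pi_\rho^{x'}$ by (11), so this is an extension. Its nonblack mass is at most $\sigma+\frac14\le\frac12$, so it is $\varepsilon$-DP by (1). Since $\mathcal M$ dominates it,

$$\sum_{k=\rho}^{\tau+1}p_k(x)\ge\frac14,\tag{13}$$

where $p_k(d)$ denotes the mass of $\mathcal V_k$ under $\mathcal M(d)$.

*Step 4: a competitor for each hub.* Let $y$ be the hub of a $(k,i)$-line $L$. Write $R=R_k$ and $t(d)=\operatorname{dist}(d,y)$. Let $\pi$ be the distribution $\pi_{k+1}^x$, which is the same for all $x\in L$. Give each nonblack color outside $\mathcal V_{k+1}$ its mass under $l^\varepsilon(d)$, and complete the distribution as follows.

- If $t(d)\ge R$, band $k+1$ receives $\max\{l^\varepsilon(d),\kappa e^{-\varepsilon(t(d)-R)}\pi\}$, and `black` receives the rest.
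- If $t(d)<R$, `black` receives $\kappa e^{-\varepsilon(R-1-t(d))}$, and the rest is spread over band $k+1$ in proportion to $\pi$.

We have $t(b_{x'})=R+k+\operatorname{dist}(x',L)$ and $\kappa e^{-\varepsilon k}=\mu_{k+1}$. By (11), this mechanism is therefore an extension of $m$.

Within either zone, the explicitly assigned masses are $\varepsilon$-stable and sum to at most $\sigma+\kappa\le\frac12$. By (1), the $\varepsilon$-DP inequalities hold on edges within a zone.

An edge between the zones joins some $d$ with $t(d)=R$ to some $d'$ with $t(d')=R-1$. By the triangle inequality, $\operatorname{dist}(d,b_{x'})\ge\operatorname{dist}(x',L)$ for all $x'$. So (11) gives $l^\varepsilon(d)\le\mu_{k+1}\pi\le\kappa\pi$ on band $k+1$. From $d$ to $d'$, this band thus changes from $\kappa\pi$ to $c\pi$, and `black` changes from $c'$ to $\kappa$, for some $c,c'\in[\frac12,1-\kappa]$. Since $\kappa\le\frac12$ and $1-\kappa=e^\varepsilon\kappa$, both changes are allowed. The extension is therefore $\varepsilon$-DP.

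At $y$, it gives `black` mass at most $e^{-\varepsilon R}$, and by (12) it gives $\mathcal V_k\cup\dots\cup\mathcal V_\rho$ mass at most $2e^{-\varepsilon R}$. These colors form a final segment of the rainbow, so dominance yields

$$p_k(y)\le3e^{-\varepsilon R_k}.\tag{14}$$

*Step 5: packing.* Let $p_{k,i}(x)$ be the mass of $\{z\in\mathcal V_k:z_i=x_{k,i}\}$ under $\mathcal M(x)$. As $x$ ranges over a $(k,i)$-line $L$, these $s$ sets are disjoint. Applying $K$-DP along the spokes and using (14), we get

$$\sum_{x\in L}p_{k,i}(x)\le3e^{Kr_k-\varepsilon R_k}.\tag{15}$$

Under $\pi_k^x$, the $J$ events $z_i=x_{k,i}$ are independent, each with probability

$$\omega_k=\frac{e^{2\eta r_k}}{s-1+e^{2\eta r_k}}.$$

The fraction of them that occur therefore has mean absolute deviation at most $J^{-1/2}$ from $\omega_k$. Applying $K$-DP along the stalk gives $\mathcal M(x)\le e^{K\rho}\pi_k^x$ on $\mathcal V_k$. Consequently,

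$$\omega_kp_k(x)\le\frac1J\sum_{i=1}^Jp_{k,i}(x)+\frac{e^{K\rho}}{\sqrt J}.$$

For each $i$, the $(k,i)$-lines partition the centers. By (15), the average of $p_k(x)$ over all centers is thus at most

$$\frac{3e^{Kr_k-\varepsilon R_k}}{s\omega_k}+\frac{e^{K\rho}}{\omega_k\sqrt J}.$$

Also, $p_{\tau+1}(x)\le e^{K\rho}\mu_{\tau+1}\le e^{K\rho-\varepsilon(\tau+1)}$. Insert these bounds into the average of (13), let $J\to\infty$, and then let $s\to\infty$. Since $s\omega_k\to e^{2\eta r_k}$, we obtain (10). ∎

**Theorem 6.** *For $0\le\eta\le\varepsilon$,*

$$\Lambda(\varepsilon,\eta)\ge\frac{\varepsilon+\eta+\sqrt{\varepsilon^2+6\varepsilon\eta+\eta^2}}{2}\ge\varepsilon+\sqrt2\,\eta.\tag{16}$$

*Moreover, $\Lambda(\varepsilon)\ge\frac52\varepsilon-2$.*

*Proof.* The case $\eta=0$ is trivial, so let $\eta>0$. The middle term of (16) is the positive root of $K^2-(\varepsilon+\eta)K-\varepsilon\eta$. At $K=\varepsilon+\sqrt2\eta$ this polynomial equals $(2-\sqrt2)\eta(\eta-\varepsilon)\le0$, which gives the second inequality.

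Suppose that a sufficient $K\ge\varepsilon$ lies below the root, so that $(K-\varepsilon-\eta)K/\varepsilon<\eta$. Choose $\gamma>K/\varepsilon$ with $(K-\varepsilon-\eta)\gamma<\eta$. Put $\tau=\lfloor\gamma\rho\rfloor$ and let $\rho\to\infty$. Then (9) eventually holds, and the first term on the right of (10) tends to $0$. The exponent of the $k$-th summand is

$$\frac{\varepsilon}{\eta}\big[(K-\varepsilon-\eta)k-\eta\rho\big]+O(1)\le-c\rho+O(1),$$

uniformly in $\rho\le k\le\tau$, for some $c>0$. There are $O(\rho)$ summands, so the right side of (10) tends to $0$. This contradiction proves (16).

For the last claim, take $\eta=\varepsilon$. If $e^\varepsilon<9$, it follows from (16). If $e^\varepsilon\ge9$, take $\rho=1$ and $\tau=2$. Then $\sigma\le\frac18+\frac19$ and $\kappa\le\frac1{10}$, so (9) holds, and (10) becomes

$$\frac14\le4e^{K-3\varepsilon}+3e^{2K-5\varepsilon}.$$

For $K\le\frac52\varepsilon-2$, the right side is at most $\frac43e^{-2}+3e^{-4}<0.24$. No such $K$ is sufficient. ∎

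This completes the proof of Theorem 2.

## VI. Non-Homogeneous Rainbow DP Examples

**Example 1.** Consider the counterexample in [7, Example 1]. The datasets $d_1,\dots,d_5$ form a cycle, $d_1,\dots,d_4$ share a rainbow on three colors, and $d_5$ has a different one. Let $e^\varepsilon=2$, $m(d_1)=(0.2,0.1,0.7)$ and $m(d_4)=(0.4,0.1,0.5)$, and give $d_5$ the same distribution as $d_1$. This condition is $\varepsilon$-valid, but no $\varepsilon$-DP extension dominates all others [7].

The envelopes are $u=(0.4,0.2,1)$ and $l=(0.1,0.05,0.35)$ at $d_2$, and $u=(0.8,0.2,1)$ and $l=(0.2,0.05,0.25)$ at $d_3$. Formula (3) gives

$$\mathcal M(d_2)=\Big(\frac12,\frac5{38},\frac7{19}\Big),\qquad\mathcal M(d_3)=\Big(\frac8{11},\frac4{55},\frac15\Big).$$

This extension dominates every $(\ln2)$-DP extension. Its largest probability ratio across an edge is $2.5$, so its privacy parameter is about $1.32\varepsilon$, well below the worst-case guarantee.

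**Example 2.** Take $\varepsilon=\ln1.2\approx0.1823$, as in the examples of [6], and $\eta=10^{-3}$. Same-rainbow boundary datasets that are far apart may now have very different distributions. Nevertheless, Theorem 5 gives an $\varepsilon$-dominant extension with privacy parameter at most $0.1922$, for every $\varepsilon$-valid, $\eta$-smooth boundary condition and any number of colors. By Theorem 6, no such guarantee is possible with a parameter below $0.1843$.

## References

[1] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Proc. TCC*, 2006.

[2] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, vol. 9, 2014.

[3] K. Nissim, S. Raskhodnikova, and A. Smith, "Smooth sensitivity and sampling in private data analysis," in *Proc. STOC*, 2007.

[4] R. G. L. D'Oliveira, M. Médard, and P. Sadeghi, "Differential privacy for binary functions via randomized graph colorings," in *Proc. IEEE ISIT*, 2021, arXiv:2102.05172.

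[5] S. Torkamani, J. B. Ebrahimi, P. Sadeghi, R. G. L. D'Oliveira, and M. Médard, "Optimal binary differential privacy via graphs," arXiv:2310.20486, 2023.

[6] Z. Zhou, O. Günlü, R. G. L. D'Oliveira, M. Médard, P. Sadeghi, and R. F. Schaefer, "Rainbow differential privacy," in *Proc. IEEE ISIT*, 2022, arXiv:2202.03974.

[7] Y. Gu, Z. Zhou, O. Günlü, R. G. L. D'Oliveira, P. Sadeghi, M. Médard, and R. F. Schaefer, "Generalized rainbow differential privacy," *J. Privacy and Confidentiality*, vol. 14, no. 2, 2024, arXiv:2309.05871.

[8] H. Asi and J. C. Duchi, "Near instance-optimality in differential privacy," arXiv:2005.10630, 2020.

[9] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, 1934.

[10] C. Borgs, J. Chayes, A. Smith, and I. Zadik, "Private algorithms can always be extended," arXiv:1810.12518, 2018.

[11] J. Liu and K. Talwar, "Private selection from private candidates," in *Proc. STOC*, 2019, arXiv:1811.07971.

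[12] M. Hardt and K. Talwar, "On the geometry of differential privacy," in *Proc. STOC*, 2010.
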